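\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\TV}{\operatorname{\mathsf{TV}}}
\newcommand{\sK}{\check{K}_2}
\newcommand{\sP}{\check{P}_2}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}

\title{Edge derivatives of the log-likelihood ratio:\\
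A short proof of optimal detection of planted matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wee and Mao proved that the log-likelihood ratio for detecting a monomer-dimer matching planted in an \ER\ graph is, up to an explicit error, an affine function of the signed edge count or of the signed wedge count. Their proof organizes the cancellations in a cluster expansion. We give a short, elementary proof with the same error rates. The Heilmann--Lieb recursion determines how the log-likelihood ratio changes when one edge is added. This one estimate controls the fluctuation, through the Efron--Stein inequality, and also the mean, through a derivative in the edge density. Since no series is needed, the proof removes the restriction to small dimer densities: the matching may cover any fixed fraction $c\in(0,1)$ of the vertices.
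\end{abstract}

\tableofcontents

\section{Introduction}

In a planted model, a structure is hidden in a random graph, and a basic question is whether its presence can be detected. The best possible test thresholds the likelihood ratio. This ratio is a sum over all positions of the hidden structure, so finding the optimal error at the critical scale requires a precise approximation of a random partition function.

\subsection{Planted matching}

Let $\cP_\lambda$ be the law of $G(n,p)$ with a random matching $M$ added, where $M$ has probability proportional to $\lambda^{|M|}$ and $\lambda=1/(\zeta n)$. Let $\cQ=G(n,q)$ have the same expected number of edges. The main theorem of Wee and Mao \cite{WM} concerns the critical regime $p\asymp n^{-1/2}$. It says that, for $A\sim\cQ$,
\begin{equation}\label{eq:intro}
\log\frac{\ud\cP_\lambda}{\ud\cQ}(A)
=-\frac{s^2}{2}-s\,\frac{\sP(A)}{\sqrt{\Var\sP}}
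+O_\PP\Big(\frac1{\sqrt{nq}}\Big),
\qquad s=\frac{1}{\sqrt{2n}\,q}\Big(\frac{2\EE|M|}{n}\Big)^2,
\end{equation}
where $\sP$ is the signed wedge count (see Remark~\ref{rem:sign} about the sign). A companion theorem treats $p=q$, with the edge count in place of the wedge count.

These theorems are proved in \cite{WM} for $\zeta\ge60$ and $\zeta\ge40$ respectively. The restriction ensures that a cluster expansion converges, and it confines the matching to less than a fortieth of the vertices on average. Wee and Mao expected it to be unnecessary. We prove both theorems by a single argument, for every $\zeta>0$, with the errors bounded in $L^2$.

\subsection{Edge derivatives}

Let $f$ be the log-likelihood ratio, and let $\Delta_ef$ be its increment when the edge $e$ is added. Although $f$ is a complicated function of the graph, $\Delta_e f$ is essentially determined by the degrees of the two endpoints of $e$. Precisely, we show that
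\begin{equation}\label{eq:intro-gradient}
\|\Delta_ef-\Delta_eT\|_2=O\big((np)^{-2}\big)
\end{equation}
for an explicit combination $T$ of the signed edge and wedge counts. We then use \eqref{eq:intro-gradient} twice.
\begin{itemize}
\item \emph{Fluctuation part.} By the Efron--Stein inequality, $f-T$ is nearly constant.
\item \emph{Mean part.} The derivative of $\EE f$ in the edge density is close to $\frac12\sum_e\EE(\Delta_ef)^2$. The derivative of $-\frac12\Var T$ is exactly $\frac12\sum_e\EE(\Delta_eT)^2$. Both $\EE f$ and $\Var T$ vanish at density one, so the constant is close to $-\frac12\Var T$.
\end{itemize}

\subsection{Related work}

\paragraph{Detection of planted matchings}
The model and the form of the theorems are due to \cite{WM}, which contains the only earlier proof of \eqref{eq:intro} that we know of. For a perfect matching, the log-normal limit of the likelihood ratio is implicit in the work of Janson \cite{JansonCounts}. Addario-Berry, Angel, Lugosi, R\'acz and Schramm \cite{AALRS} locate the threshold $p\asymp n^{-1/2}$ for perfect matchings and spanning trees by a second moment argument, and Villani and Yang \cite{VY} obtain the analogous threshold for hypergraphs. These two results identify the order of the threshold, rather than an expansion of the log-likelihood ratio at the threshold.

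\paragraph{The monomer-dimer model}
The vertex recursion that we use is due to Heilmann and Lieb \cite{HL}. It underlies the cavity method for matchings \cite{ZM}, and contraction arguments for it appear in \cite{BN,BGKNT}. The limiting matching size on the complete graph can be found in \cite{ACM}. Controlling a free energy through its response to one coordinate is a standard idea. For the monomer-dimer model with random weights, see Lam and Sen \cite{LS}.

\paragraph{Derivatives of relative entropy}
Our formula for the derivative of the mean is the classical entropy dissipation identity for the Markov chain that adds random edges. It is an analogue of de Bruijn's identity \cite{Stam} and the I-MMSE relation \cite{GSV}. A related formula was used for the stochastic block model in \cite{DAM}. El Alaoui, Krzakala and Jordan \cite{EKJ} combined interpolation with cavity estimates to find the limit law of the log-likelihood ratio in the spiked Wigner model. The tools are therefore known; our contribution is the estimate \eqref{eq:intro-gradient} and the observation that it yields all of \eqref{eq:intro}.

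\subsection{Notation}

Let $N=\binom n2$. We identify a graph with its edge set and with its adjacency matrix, and write $G-v$ for $G$ with the vertex $v$ deleted. The signed edge and wedge counts of a graph $A$ on $[n]$ are
\[
\sK(A)=\sum_{i<j}(A_{ij}-q),\qquad
\sP(A)=\sum_{j\in[n]}\ \sum_{\{i,k\}\subset[n]\setminus\{j\}}(A_{ij}-q)(A_{jk}-q).
\]
The \emph{edge derivative} of a function $g$ is $\Delta_eg(A)=g(A\cup\{e\})-g(A\setminus\{e\})$. It does not depend on $A_e$. Sums over $e$ run over the $N$ edges of $K_n$.

Expectations, variances and norms $\|X\|_r=(\EE|X|^r)^{1/r}$ of functions of $A$ are taken under $G(n,q)$. We write $O_2(x)$ for a random variable of $L^2$ norm at most $Cx$; such a variable is $O_\PP(x)$ by Markov's inequality. The constant $C$ may change from line to line. It and the constants in $O(\cdot)$ depend only on $\zeta$, and also on $\theta_0$ when Assumption~\ref{as:main} is in force.

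\section{Main results for detecting a planted matching}

\subsection{Problem formulation}

\begin{definition}[Monomer-dimer model]
For a graph $G$ and $\lambda>0$, let $Z_G(\lambda)=\sum_{M}\lambda^{|M|}$, where $M$ ranges over the matchings of $G$, including the empty one. Let $\mu_\lambda(M)=\lambda^{|M|}/Z_{K_n}(\lambda)$ be the corresponding law on matchings of $K_n$.
\end{definition}

\begin{problem}[Detection]\label{prob}
Let $p,q\in(0,1)$. Let $\cP_\lambda$ be the law of the union of $M\sim\mu_\lambda$ and an independent $G(n,p)$, and let $\cQ=G(n,q)$. Given $A$, decide between $A\sim\cQ$ and $A\sim\cP_\lambda$.
\end{problem}

We write $\EE|M|$ for the mean size of $M\sim\mu_\lambda$, and set
\[
f=\log\frac{\ud\cP_\lambda}{\ud\cQ},\qquad
\rho=\mu_\lambda(e\in M)=\frac{\EE|M|}{N}\le\frac1{n-1}.
\]

\begin{assumption}\label{as:main}
For constants $\zeta>0$ and $\theta_0>0$, we have $\lambda=1/(\zeta n)$ and $p\ge\theta_0/\sqrt n$, and $n$ is large enough that $np\ge2$.
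\end{assumption}

Let $c\in(0,1)$ be the solution of
\begin{equation}\label{eq:c}
(1-c)^2=\zeta c,\qquad\text{that is,}\qquad
c=1-\tfrac12\big(\sqrt{\zeta^2+4\zeta}-\zeta\big).
\end{equation}
The proof will show that $2\EE|M|/n=c+O(1/n)$. Every $c\in(0,1)$ arises from some $\zeta>0$.

\subsection{Equal ambient edge density and the edge count}

\begin{theorem}\label{thm:edge}
Under Assumption~\ref{as:main}, let $q=p$. Then for $A\sim\cQ$,
\[
f(A)=-\frac{1-p}{p}\Big(\frac{\EE|M|}{n}\Big)^2
+\sqrt{\frac{2(1-p)}{p}}\,\frac{\EE|M|}{n}\,\frac{\sK(A)}{\sqrt{\Var\sK}}
+O_2\Big(\frac1{p\sqrt n}\Big).
\]
\end{theorem}

This contains \cite[Theorem 2.7]{WM}, where $p$ is constant, $\zeta\ge40$, and the error is bounded in probability.

\subsection{Equal average edge density and the signed wedge count}

When the two models have the same expected number of edges, the edge term disappears and the wedge term leads.

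\begin{theorem}\label{thm:wedge}
Under Assumption~\ref{as:main}, let $q=p+\rho(1-p)$. Then for $A\sim\cQ$,
\[
f(A)=-\frac1{4nq^2}\Big(\frac{2\EE|M|}{n}\Big)^4
-\frac1{\sqrt{2n}\,q}\Big(\frac{2\EE|M|}{n}\Big)^2\frac{\sP(A)}{\sqrt{\Var\sP}}
+O_2\Big(\frac1{\sqrt{nq}}\Big).
\]
\end{theorem}

This contains \cite[Theorem 2.11]{WM}, where $p\sqrt n\to\theta>0$, $\zeta\ge60$, and the error is bounded in probability.

\begin{remark}\label{rem:sign}
The statement in \cite{WM} has a plus sign before the wedge term. This is a misprint: their Lemma E.7 derives the minus sign, and their test rejects $\cQ$ when $\sP$ is small.
\end{remark}

The limit laws and optimal tests of \cite[Theorems 2.6, 2.8, 2.10 and 2.12]{WM} follow, now for every $\zeta>0$. Let $\Phi$ be the standard normal distribution function.

\begin{corollary}\label{cor}
Let $\lambda=1/(\zeta n)$ with $\zeta>0$ fixed, and consider either of the following settings:
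\begin{enumerate}
\item[(i)] $q=p$ is constant, $S=\sK/\sqrt{\Var\sK}$ and $\sigma=c\sqrt{(1-p)/(2p)}$;
\item[(ii)] $q=p+\rho(1-p)$, $p\sqrt n\to\theta>0$, $S=-\sP/\sqrt{\Var\sP}$ and $\sigma=c^2/(\sqrt2\,\theta)$.
\end{enumerate}
Then $f$ converges in distribution to $\cN(-\sigma^2/2,\sigma^2)$ under $\cQ$ and to $\cN(\sigma^2/2,\sigma^2)$ under $\cP_\lambda$. The least possible sum of the two error probabilities, $1-\TV(\cP_\lambda,\cQ)$, tends to $2\Phi(-\sigma/2)$. The test that rejects $\cQ$ when $S\ge\sigma/2$ attains this limit.
\end{corollary}

These three results are proved in Section~\ref{sec:approx}.

\section{Edge derivatives for the planted matching model}\label{sec:method}

\subsection{A common form of the two theorems}

The following setting covers both choices of $q$.

\begin{assumption}\label{as:general}
We have $\lambda=1/(\zeta n)$ for a constant $\zeta>0$, and
\[
d:=np\ge2,\qquad q=p+\kappa(1-p)\quad\text{with }\kappa\in\{0,\rho\}.
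\]
\end{assumption}

Under this assumption $n\ge3$ and $0\le q-p\le1/(n-1)$, so
\begin{equation}\label{eq:params}
d\le nq\le d+\frac32\le2d
\qquad\text{and}\qquad
\frac\kappa q\le\frac\rho q\le\frac3{2d}\le\frac34 .
\end{equation}
Define the centered statistic
\[
T=\frac{\rho-\kappa}{q}\,\sK-\frac{\rho^2}{q^2}\,\sP .
\]

\begin{theorem}\label{thm:general}
Under Assumption~\ref{as:general},
\[
\Big\|f-T+\frac12\Var T\Big\|_2
\le C\Big(\frac1{nq^{3/2}}+\frac1{n^{3/2}q^{5/2}}+\frac{\rho-\kappa}{q^2}\Big).
\]
\end{theorem}

As in \cite{WM}, the starting point is a formula for the likelihood ratio.

\begin{lemma}\label{lem:LR}
Under Assumption~\ref{as:general},
\[
\exp f(A)=(1-\kappa)^{-N}\Big(1-\frac\kappa q\Big)^{|A|}\,
\frac{Z_A(\lambda/p)}{Z_{K_n}(\lambda)} .
\]
\end{lemma}

\begin{proof}
Given $M$, the planted model produces $A$ with probability $\mathbf 1\{M\subset A\}\,p^{|A|-|M|}(1-p)^{N-|A|}$. Average over $M\sim\mu_\lambda$ and divide by $q^{|A|}(1-q)^{N-|A|}$. Then use $1-q=(1-\kappa)(1-p)$ and $(1-\kappa)p=q-\kappa$.
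\end{proof}

The next proposition is the only estimate about matchings that we need.

\begin{proposition}\label{prop:gradient}
Under Assumption~\ref{as:general}, for every edge $e$ of $K_n$,
\[
\max_A|\Delta_ef(A)|\le\frac Cd
\qquad\text{and}\qquad
\|\Delta_ef-\Delta_eT\|_2\le\frac C{d^2}.
\]
Moreover, $\rho=c/n+O(n^{-2})$.
\end{proposition}

Here is the reason for the form of $T$. Consider the monomer-dimer model on $A$ with parameter $\lambda/p$. Adding the edge $\{u,v\}$ raises its log-partition function by about $\lambda/p$ times the probability that $u$ and $v$ are both unmatched. A vertex whose degree exceeds its mean by $D$ is unmatched with probability about $(1-c)(1-cD/d)$. By \eqref{eq:c}, the increment is about $c/d-(c/d)^2(D_u+D_v)$, and $D_u+D_v$ is essentially $\Delta_e\sP$. Appendix~\ref{sec:cavity} makes this rigorous, and Appendix~\ref{sec:analysis} deduces Theorem~\ref{thm:general}.

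\subsection{Comparison to the cluster expansion}

In \cite{WM}, the log-partition function is expanded over connected multigraphs. Trees of every size contribute at leading order. They are resummed through identities for Ursell functions, with separate treatment of the different patterns of repeated edges, and the remaining clusters are bounded by the Penrose inequality.

Here the quadratic equation \eqref{eq:c} takes the place of the sums over trees, and there are no clusters to bound. The relation between the mean and the variance comes from comparing two derivatives. Convergence of the expansion is replaced by a contraction with factor $c$, which is less than one for every $\zeta>0$. Apart from elementary inequalities, the proofs of Theorems~\ref{thm:edge}, \ref{thm:wedge} and~\ref{thm:general} quote only the Efron--Stein inequality.

\section{Concluding remarks and future directions}

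Theorem~\ref{thm:general} reaches below the critical regime. For equal average edge densities, its error tends to zero whenever $q\gg n^{-3/5}$, although $\Var T$ diverges for $q\ll n^{-1/2}$.

Our constants blow up as $c\to1$. Thus we do not treat the perfect matching, whose limit law is deduced in \cite{WM} from \cite{JansonCounts}. In that case the likelihood ratio vanishes with positive probability under $\cQ$, so an $L^2$ bound on $f$ is impossible. It would be interesting to find a truncated form of Proposition~\ref{prop:gradient} that applies there, or one for other spanning structures.

\appendix

\section{Proofs for the edge derivatives}\label{sec:cavity}

We work under Assumption~\ref{as:general}. Write $w=\lambda/p=1/(\zeta d)$ and $Z_G=Z_G(w)$.

\subsection{The probability that a vertex is unmatched}

For a vertex $v$ of a graph $G$, define
\[
r_v(G)=\frac{Z_{G-v}}{(1-c)Z_G}\in\Big(0,\frac1{1-c}\Big],
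\qquad
D_v(G)=\sum_{u\ne v}(G_{uv}-q).
\]
Thus $(1-c)r_v(G)$ is the probability that $v$ is unmatched, and $D_v(G)$ is its centered degree. Sorting matchings by the partner of $v$, if any, gives the Heilmann--Lieb recursion $Z_G=Z_{G-v}+w\sum_{u\neq v}G_{uv}Z_{G-v-u}$. Since $(1-c)^2w=c/d$ by \eqref{eq:c}, this reads
\begin{equation}\label{eq:HL}
\frac1{r_v(G)}=1-c+\frac cd\sum_{u\ne v}G_{uv}\,r_u(G-v).
\end{equation}

\begin{lemma}\label{lem:cavity}
Let $1\le k\le n$, and let $v$ be a vertex of $G\sim G(n-k+1,q)$. Then
\[
\|r_v(G)-1\|_4\le\frac{Ck}{\sqrt d}
\qquad\text{and}\qquad
r_v(G)=1-\frac cd\,D_v(G)+O_2\Big(\frac{k^2}d\Big).
\]
The same holds when $p=q=1$ and $d=n$.
\end{lemma}

\begin{proof}
For $k=n$ both claims are trivial, because $r_v(G)$ is bounded, $D_v(G)=0$ and $n\ge d$. For $k<n$, write $r_v=r_v(G)$ and $r'_u=r_u(G-v)$, and let $\bar r'$ be the average of the $n-k$ numbers $r'_u$. Since
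\[
|(n-k)q-d|=|(n-k)(q-p)-kp|\le k,
\]
the recursion \eqref{eq:HL} becomes
\begin{equation}\label{eq:eta}
\frac1{r_v}=1-c+c\,\bar r'+c\,\eta,
\qquad\text{where}\quad
\eta=\frac1d\sum_{u\ne v}(G_{uv}-q)\,r'_u+O\Big(\frac kd\Big).
\end{equation}
Given $G-v$, the summands in $\eta$ are independent, centered and bounded, with variances $O(q)$. Their sum has fourth moment $O(nq+n^2q^2)=O(d^2)$, so $\|\eta\|_4\le Ck/\sqrt d$.

\smallskip\noindent\underline{Step 1: $r_v$ is close to $1$.}
Let $h(x)=\max(x,1/x)-1$ for $x>0$. This function is convex, is Lipschitz on $[1-c,\infty)$, and satisfies $h(1)=0$ and $h(x)=h(1/x)\ge|x-1|$. Both $1/r_v$ and $1-c+c\bar r'$ lie in $[1-c,\infty)$. Hence \eqref{eq:eta} and convexity give
\[
h(r_v)=h(1/r_v)\le h(1-c+c\,\bar r')+C|\eta|
\le\frac{c}{n-k}\sum_{u\ne v}h(r'_u)+C|\eta| .
\]
The number $a_k=\|h(r_v(G))\|_4$ does not depend on $v$, and $G-v\sim G(n-k,q)$. So $a_k\le c\,a_{k+1}+Ck/\sqrt d$ for $k<n$, while $a_n\le Cn/\sqrt d$ trivially. Iterating proves the first claim:
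\[
a_k\le\frac C{\sqrt d}\sum_{j\ge0}c^j(k+j)=O\Big(\frac k{\sqrt d}\Big).
\]

\smallskip\noindent\underline{Step 2: Linearization.}
We have $0\le x+1/x-2\le h(x)^2$, so Step 1 gives
\[
r_v-1=1-1/r_v+O_2(k^2/d).
\]
Conditioning on $G-v$ again,
\[
\Big\|\frac1d\sum_{u\ne v}(G_{uv}-q)(r'_u-1)\Big\|_2
\le\frac{\sqrt{nq}}d\,a_{k+1}\le\frac{Ck}d,
\]
and therefore $\eta=D_v(G)/d+O_2(k/d)$. Combining these facts with \eqref{eq:eta},
\begin{equation}\label{eq:linear}
r_v-1=-\frac cd\,D_v(G)-c\,(\bar r'-1)+O_2\Big(\frac{k^2}d\Big).
\end{equation}
It remains to bound $\bar r'-1$. Let $b_k$ be the $L^2$ norm of the average of $r_v(G)-1$ over the vertices of $G$, so that $\|\bar r'-1\|_2=b_{k+1}$ for every $v$. The average of $D_v(G)$ is $2(|G|-\EE|G|)/(n-k+1)$, which has $L^2$ norm at most $1$. Averaging \eqref{eq:linear} over $v$ thus gives $b_k\le c\,b_{k+1}+Ck^2/d$ for $k<n$, while $b_n\le Cn^2/d$ trivially. Iterating as before gives $b_k=O(k^2/d)$. The second claim now follows from \eqref{eq:linear}.

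No step used $p<1$, so the proof also covers $p=q=1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gradient}}

Let $e=\{u,v\}$. From the definitions,
\begin{equation}\label{eq:DeltaT}
\Delta_eT=\frac{\rho-\kappa}q-\frac{\rho^2}{q^2}\,\Delta_e\sP,
\qquad
\Delta_e\sP=\sum_{j\ne u,v}(A_{uj}+A_{vj}-2q).
\end{equation}
The variable $\Delta_e\sP$ is centered, has variance $2(n-2)q(1-q)\le4d$, and differs from $D_u(A)+D_v(A-u)$ by at most $1$.

Put $Z_+=Z_{A\cup\{e\}}$ and $Z_-=Z_{A\setminus\{e\}}$. Then $Z_-\le Z_A\le Z_+$ and $Z_+-Z_-=wZ_{A-u-v}\le wZ_-$. Both $\log(Z_+/Z_-)$ and
\[
y_e:=\frac{Z_+-Z_-}{Z_A}
=w\,\frac{Z_{A-u}}{Z_A}\,\frac{Z_{A-u-v}}{Z_{A-u}}
=\frac cd\,r_u(A)\,r_v(A-u)
\]
lie between $(Z_+-Z_-)/Z_+$ and $(Z_+-Z_-)/Z_-$. This interval is contained in $[0,w]$ and has length at most $w^2$. By Lemma~\ref{lem:LR} and \eqref{eq:params}, uniformly in $A$,
\begin{equation}\label{eq:Deltaf}
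\Delta_ef=\log\frac{Z_+}{Z_-}+\log\Big(1-\frac\kappa q\Big)
=y_e-\frac\kappa q+O(d^{-2}).
\end{equation}
In particular $|\Delta_ef|\le C/d$.

Apply Lemma~\ref{lem:cavity} to $r_u(A)$ with $k=1$ and to $r_v(A-u)$ with $k=2$. By the $L^4$ bound and Cauchy--Schwarz, $(r_u(A)-1)(r_v(A-u)-1)=O_2(1/d)$. Hence
\begin{equation}\label{eq:y}
y_e=\frac cd\Big(r_u(A)+r_v(A-u)-1\Big)+O_2(d^{-2})
=\frac cd-\frac{c^2}{d^2}\,\Delta_e\sP+O_2(d^{-2}).
\end{equation}
This also holds for $p=q=1$. In that case $A=K_n$, $d=n$, $\Delta_e\sP=0$ and $y_e=\mu_\lambda(e\in M)=\rho$, so $\rho=c/n+O(n^{-2})$.

Returning to general $p$, this and \eqref{eq:params} give $\rho/q=c/d+O(d^{-2})$ and $\rho^2/q^2=c^2/d^2+O(d^{-3})$. As $\|\Delta_e\sP\|_2\le2\sqrt d$, we may replace $c/d$ by $\rho/q$ throughout the last expression in \eqref{eq:y}. Comparing \eqref{eq:Deltaf} with \eqref{eq:DeltaT} then gives $\Delta_ef=\Delta_eT+O_2(d^{-2})$. \qed

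\section{Analysis of the log-likelihood ratio}\label{sec:analysis}

\subsection{Approximation of the log-likelihood ratio}\label{sec:approx}

The following two propositions are proved in Sections~\ref{sec:fluct} and~\ref{sec:mean}. Since $\EE T=0$, they give Theorem~\ref{thm:general} by the triangle inequality.

\begin{proposition}\label{prop:fluct}
Under Assumption~\ref{as:general}, $\displaystyle\Var(f-T)\le\frac C{n^2q^3}$.
\end{proposition}

\begin{proposition}\label{prop:mean}
Under Assumption~\ref{as:general},
$\displaystyle\Big|\EE f+\frac12\Var T\Big|\le C\Big(\frac1{n^{3/2}q^{5/2}}+\frac{\rho-\kappa}{q^2}\Big)$.
\end{proposition}

The counts $\sK$ and $\sP$ are uncorrelated, with variances $Nq(1-q)$ and $N(n-2)q^2(1-q)^2$. Therefore
\[
T=\sigma_1\frac{\sK}{\sqrt{\Var\sK}}-\sigma_2\frac{\sP}{\sqrt{\Var\sP}}
\qquad\text{and}\qquad
\Var T=\sigma_1^2+\sigma_2^2,
\]
where $\sigma_1,\sigma_2\ge0$ are given by
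\begin{equation}\label{eq:sigmas}
\sigma_1^2=N(\rho-\kappa)^2\,\frac{1-q}q,
\qquad
\sigma_2^2=N(n-2)\rho^4\Big(\frac{1-q}q\Big)^2 .
\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:edge} and~\ref{thm:wedge}]
Put $c_n=2\EE|M|/n=(n-1)\rho\le1$ and $\varepsilon=1/(q\sqrt n)\le1/\theta_0$. The first two error terms in Theorem~\ref{thm:general} sum to $(\varepsilon+\varepsilon^2)/\sqrt{nq}=O(\varepsilon/\sqrt{nq})$.

For Theorem~\ref{thm:edge}, take $\kappa=0$. The third error term is at most $2\varepsilon^2=O(\varepsilon)$, and $\sigma_2$ and $\sigma_2^2$ are also $O(\varepsilon)$. So
\[
f=-\frac{\sigma_1^2}2+\sigma_1\frac{\sK}{\sqrt{\Var\sK}}+O_2(\varepsilon),
\qquad
\sigma_1=c_n\sqrt{\frac{1-p}{2p}}\,\big(1+O(1/n)\big).
\]
Dropping the factor $1+O(1/n)$ costs $O_2(1/(np))$, which is $O_2(\varepsilon)$.

For Theorem~\ref{thm:wedge}, take $\kappa=\rho$. The third error term and $\sigma_1$ vanish, so
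\[
f=-\frac{\sigma_2^2}2-\sigma_2\frac{\sP}{\sqrt{\Var\sP}}+O_2\Big(\frac1{\sqrt{nq}}\Big),
\qquad
\sigma_2=\frac{c_n^2}{\sqrt{2n}\,q}\,\big(1+O(q)\big).
\]
Dropping the factor $1+O(q)$ costs $O_2(q\varepsilon)$, and $q\varepsilon=1/\sqrt n\le1/\sqrt{nq}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Under $\cQ$, the statistic $S$ converges in distribution to $\xi\sim\cN(0,1)$. In case (i) this is the classical central limit theorem. In case (ii) it is the asymptotic normality of the standardized signed wedge count in $G(n,q)$ for $q\asymp n^{-1/2}$, a special case of \cite[Theorem 1]{JansonMemoir} that is also used in \cite{WM}.

By Proposition~\ref{prop:gradient}, $2\EE|M|/n=c+O(1/n)$. Theorems~\ref{thm:edge} and~\ref{thm:wedge} therefore show that $(S,f)$ converges under $\cQ$ to $(\xi,\sigma\xi-\sigma^2/2)$. Le Cam's third lemma \cite[Example 6.7]{vdV} says that the limit under $\cP_\lambda$ is then the same Gaussian vector, shifted by its covariance with the last coordinate. This is $(\xi+\sigma,\sigma\xi+\sigma^2/2)$. So both error probabilities of each of the tests $\mathbf 1\{f\ge0\}$ and $\mathbf 1\{S\ge\sigma/2\}$ tend to $\Phi(-\sigma/2)$. The first test has total error exactly $1-\TV(\cP_\lambda,\cQ)$.
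\end{proof}

\subsection{Fluctuation part}\label{sec:fluct}

\begin{proof}[Proof of Proposition~\ref{prop:fluct}]
The Efron--Stein inequality \cite{ES,Steele} states that every function $g$ of $G(n,q)$ satisfies $\Var g\le q(1-q)\sum_e\EE(\Delta_eg)^2$. By Proposition~\ref{prop:gradient} and \eqref{eq:params},
\[
\Var(f-T)\le\frac{Cqn^2}{d^4}=O\Big(\frac1{n^2q^3}\Big).\qedhere
\]
\end{proof}

\subsection{Mean part}\label{sec:mean}

We now keep $n$, $\lambda$, $\rho$ and $\kappa$ fixed and let $p$ increase to $1$. Then $q=p+\kappa(1-p)$ also increases to $1$, and Assumption~\ref{as:general} continues to hold. We regard $\cP_\lambda$, $\cQ$, $f$ and $T$ as functions of $q$.

\begin{lemma}\label{lem:derivative}
Let $\psi(x)=\exp(-x)-1+x$. Then
\[
\frac{\ud}{\ud q}\,\EE f=\sum_e\EE\,\psi(\Delta_ef)
\qquad\text{and}\qquad
\frac{\ud}{\ud q}\Var T=-\sum_e\EE(\Delta_eT)^2 .
\]
\end{lemma}

\begin{proof}
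By \eqref{eq:sigmas} and \eqref{eq:DeltaT}, both sides of the second identity equal
\[
-\frac{N(\rho-\kappa)^2}{q^2}-\frac{2N(n-2)\rho^4(1-q)}{q^3}.
\]

For the first identity, let $\nu$ be $\cP_\lambda$ or $\cQ$. It is the law of the union of $G(n,p)$ and an independent graph $H$ whose law does not depend on $p$: take $H=M$ or $H\sim G(n,\kappa)$, respectively. Given $H$, each edge outside $H$ is absent independently with probability $1-p$. Differentiating in one edge probability at a time (the Margulis--Russo formula) and averaging over $H$ gives, for any fixed function $g$,
\[
\frac{\ud}{\ud p}\sum_A\nu(A)g(A)=\frac1{1-p}\sum_e\sum_{A\not\ni e}\nu(A)\,\Delta_eg(A).
\]
Let a dot denote $\ud/\ud q$. Since $\ud q/\ud p=1-\kappa=(1-q)/(1-p)$, we get
\begin{equation}\label{eq:russo}
\sum_A\dot\nu(A)g(A)=\frac1{1-q}\sum_e\sum_{A\not\ni e}\nu(A)\,\Delta_eg(A).
\end{equation}
Now differentiate the finite sum $\EE f=\sum_A\cQ(A)\log(\cP_\lambda(A)/\cQ(A))$. Using $\sum_A\dot\cQ(A)=0$,
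\[
\frac{\ud}{\ud q}\,\EE f=\sum_A\dot\cQ(A)f(A)+\sum_A\dot\cP_\lambda(A)\exp(-f(A)).
\]
Apply \eqref{eq:russo} to both sums. For $A\not\ni e$ we have
\[
\cP_\lambda(A)\,\Delta_e[\exp(-f)](A)=\cQ(A)\big(\exp(-\Delta_ef(A))-1\big),
\]
so the derivative equals $(1-q)^{-1}\sum_e\EE[(1-A_e)\,\psi(\Delta_ef)]$. The claim follows because $\Delta_ef$ is independent of $A_e$ under $\cQ$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
Let $m(q)=\EE f+\frac12\Var T$. As $q\to1$, Lemma~\ref{lem:LR} shows that each $f(A)$ has a finite limit and that $f(K_n)\to0$. Also $\cQ(K_n)\to1$, and $\Var T\to0$ by \eqref{eq:sigmas}. Hence $m(q)\to0$.

Fix an edge $e$, and write $X=\Delta_ef$ and $Y=\Delta_eT$. Proposition~\ref{prop:gradient} and \eqref{eq:DeltaT} give
\[
|X|\le\frac Cd,\qquad
\|X-Y\|_2\le\frac C{d^2},\qquad
\|X\|_2+\|Y\|_2\le C\Big(\frac1{d^{3/2}}+\frac{\rho-\kappa}q\Big).
\]
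By Taylor's theorem, $|\psi(X)-X^2/2|\le C|X|^3=O(d^{-2}|X|)$. By Cauchy--Schwarz, $\EE|X^2-Y^2|\le Cd^{-2}(\|X\|_2+\|Y\|_2)$. Summing over $e$ and using Lemma~\ref{lem:derivative} and \eqref{eq:params},
\[
|m'(q)|=\Big|\sum_e\EE\Big[\psi(\Delta_ef)-\frac12(\Delta_eT)^2\Big]\Big|
\le\frac{Cn^2}{d^2}\Big(\frac1{d^{3/2}}+\frac{\rho-\kappa}q\Big)
=O\Big(\frac1{n^{3/2}q^{7/2}}+\frac{\rho-\kappa}{q^3}\Big).
\]
The constant depends only on $\zeta$, so this bound holds at every density between $q$ and $1$. Integrating over that interval proves the proposition.
\end{proof}

\end{document}
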